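# The latent dimension of symplectic encoders: a Borsuk–Ulam theorem for Poisson brackets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symplectic autoencoder compresses a Hamiltonian system by applying a canonical transformation and keeping $k$ of the $n$ degrees of freedom. Its decoder is known to be universal. We ask what its encoder can retain: how large must $k$ be for given observables to be recovered from the latent variables with arbitrarily small uniform error? Near every point of an open dense set, we prove that this is possible if and only if $2k$ is at least the number of independent iterated Poisson brackets of the observables. The lower bound holds at every point, for every canonical transformation, and for arbitrary, even discontinuous, readouts. It follows from a version of the Borsuk–Ulam theorem in which antipodal points need only be distinguished by a bracket. In particular, a generic pair of observables requires all $n$ degrees of freedom, as do the kinetic and potential energies of a crystal lattice. We also show that, near the reduced manifold, a symplectic projection is a limit of symplectic autoencoders of the same latent dimension exactly when it is a Poisson map.

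## 1. Introduction

A reduced model should keep the quantities that one wants to know. For an unconstrained encoder this is easy to arrange: $m$ observables fit into $m$ latent variables, whatever the dimension of the state.

For Hamiltonian systems one also asks the reduction to respect the symplectic form. Linear methods of this kind were developed by Peng and Mohseni [16], and exactly symplectic autoencoders by Brantner and Kraus [2] and Chen et al. [5]. Feng, Tang, Xie, Zhang and Zhu [8] introduced the symplecticity-preserving autoencoder (SpAE), whose encoder and decoder share one composition of shears. They proved that its decoders approximate all symplectic embeddings of contractible domains. They also defined the symplectic projections associated with an embedding, and showed that the SpAE encoder is one such projection for its own decoder.

An embedding has many associated projections, however, and the decoder theorem does not say which of them can be learned. More generally, it does not say what information can pass through a symplectic bottleneck. If we demand exact, smooth recovery, Lie's theory of function groups gives the answer [13, Ch. III]. Uniform approximation is a different problem, because it gives no control over derivatives, and the encoders need not converge even when the recovered observables do.

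Here we solve the approximation problem near every point of an open dense set. The latent dimension needed for a family of observables is its *bracket rank*, the number of independent functions among the observables and their iterated Poisson brackets, rounded up to an even number. One observable therefore fits into one degree of freedom, while two generic observables admit no reduction at all. For SpAEs, we identify the approximable projections as the Poisson maps, and we find the additional latent dimension needed by the others. Even the nearest-point projection onto a symplectic surface can need the whole phase space.

Section 2 introduces the bracket rank and states the main theorems. Section 3 applies them to SpAEs, and Section 4 contains the proofs. Section 5 treats a crystal lattice and two explicit projections, and Section 6 discusses the scope of the results.

## 2. Approximation by symplectic encoders

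We first describe the obstruction to exact recovery, and then determine how much of it survives uniform limits. Maps are smooth unless stated otherwise, and $1\le k\le n$.

### 2.1. Encoders, observables and bracket rank

Let $\omega_{2n}=\sum dq_i\wedge dp_i$, with matrix $J_{2n}$, and let $\{g,h\}=\nabla g^\top J_{2n}\nabla h$. Write $x=(z,w)$, where $z=(q_1,\dots,q_k,p_1,\dots,p_k)$. Put $\pi_k(z,w)=z$ and $\iota_k(z)=(z,0)$. These are the maps $S_c^\top$ and $S_c$ of [8].

**Definition 2.1 (Symplectic encoder).** A *symplectic encoder* of latent dimension $2k$ is a map $E=\pi_k\circ\Phi$, where $\Phi$ is a symplectomorphism of $\mathbb R^{2n}$.

This includes the encoders of [2, 5, 8], at every depth and width. Each such $E$ is a *Poisson map*, meaning that $DE\,J_{2n}\,DE^\top=J_{2k}$.

**Definition 2.2 (Retention error).** Let $U\subset\mathbb R^{2n}$ be open, let $f:U\to\mathbb R^m$, and let $K\subset U$ be compact. Set
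$$
e_k(f,K)=\inf_{E,\mathcal R}\ \sup_{x\in K}|f(x)-\mathcal R(E(x))|.
$$
Here $E$ ranges over symplectic encoders of latent dimension $2k$. The *readout* $\mathcal R:\mathbb R^{2k}\to\mathbb R^m$ ranges over all maps, continuous or not.

**Definition 2.3 (Bracket rank).** Let $\mathfrak L(f)$ be the real Lie algebra generated by the components of $f$ under the Poisson bracket. Put
$$
V_f(x)=\{dh(x):h\in\mathfrak L(f)\},\qquad r_f(x)=\dim V_f(x).
$$
We call $r_f$ the *bracket rank*. Let $c_f(x)$ be the dimension of the kernel of the form $(dg,dh)\mapsto\{g,h\}(x)$ on $V_f(x)$. A point is *regular* if $r_f$ and $c_f$ are constant near it.

The functions $r_f$ and $r_f-c_f$ are bounded, integer valued and lower semicontinuous. The regular points therefore form an open dense set. The following observation is classical.

**Lemma 2.1.** *If $f=\mathcal R\circ E$ with a smooth readout and a symplectic encoder of latent dimension $2k$, then $r_f+c_f\le 2k$.*

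*Proof.* Since $E$ is Poisson, every element of $\mathfrak L(f)$ is a smooth function of $E$. Thus $V_f(x)$ lies in the symplectic vector space spanned by $dE_1(x),\dots,dE_{2k}(x)$. The kernel of the form on $V_f(x)$ lies in the symplectic complement of $V_f(x)$ in that space, which has dimension $2k-r_f(x)$. ∎

This obstruction does not pass to uniform limits. For $f=(q_1,q_2)$ we have $r_f+c_f=4$. Yet the symplectic encoder $E=(q_1,\,p_1+q_2/\varepsilon)$, with readout $(a,b)\mapsto(a,\varepsilon b)$, has error $\varepsilon|p_1|$.

### 2.2. Approximation theorem for symplectic encoders

The results of this subsection are proved in Section 4.

**Theorem 2.1 (Borsuk–Ulam theorem for brackets).** *Let $f:U\to\mathbb R^m$ be smooth and let $\gamma:S^{2k}\to U$ be continuous. Suppose that for every $v\in S^{2k}$ there is $h\in\mathfrak L(f)$ with*
$$
h(\gamma(v))\ne h(\gamma(-v)).
$$
*Then there are a compact set $K\subset U$ and a number $\varepsilon>0$ with the following property. For every symplectic encoder $E$ of latent dimension $2k$, there are $x,x'\in K$ such that*
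$$
E(x)=E(x'),\qquad |f(x)-f(x')|\ge\varepsilon .
$$

The classical Borsuk–Ulam theorem gives this conclusion when $f$ itself distinguishes antipodal points, which is possible only if $m>2k$. Theorem 2.1 can apply with $m=2$ and any $k<n$.

**Theorem 2.2 (Latent dimension).** *Let $f:U\to\mathbb R^m$ be smooth and let $x_0\in U$.*

1. *If $r_f(x_0)>2k$, then $e_k(f,B)>0$ for every closed ball $B\subset U$ centered at $x_0$.*
2. *If $x_0$ is regular and $r_f(x_0)\le 2k$, then $e_k(f,B)=0$ for some such ball. This remains true if only SpAE encoders and smooth readouts are allowed.*

Thus uniform approximation removes the term $c_f$ from Lemma 2.1, and nothing more.

**Corollary 2.1 (Generic observables).** *Let $m\ge2$. For a residual set of $f\in C^\infty(U,\mathbb R^m)$, we have $e_k(f,B)>0$ for every $k<n$ and every closed ball $B\subset U$.*

The closest earlier results belong to $C^0$ symplectic topology. The Eliashberg–Gromov theorem [14], coisotropic rigidity [12] and its Poisson counterparts [4] concern convergent sequences of diffeomorphisms. The rigidity theorems for the Poisson bracket [3, 7, 11] concern convergent functions whose brackets are also controlled, and [6] gives quantitative obstructions to approximation by almost commuting functions. Theorem 2.2 is local and assumes no control of the transformations, the readouts or any bracket. Nor can it be proved by showing that each iterated bracket is rigid: Entov and Polterovich showed that a nonzero triple bracket can be destroyed by arbitrarily small uniform perturbations [7, Thm. 1.6].

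Our proof combines two known ideas. One is Usher's rigid locus [20], which shows that Hofer's metric ignores the non-coisotropic part of a set. The other is Viterbo's minimax theory for generating functions [21]. We apply them to pairs of states modulo exchange, where a collision of latent codes becomes an intersection with a conormal bundle.

## 3. Consequences for symplecticity-preserving autoencoders

An SpAE of latent dimension $2k$ consists of
$$
\sigma_\theta=\mathcal T_\theta\circ\iota_k,\qquad
\sigma_\theta^+=\pi_k\circ\mathcal T_\theta^{-1},\qquad
\Pi_\theta=\sigma_\theta\circ\sigma_\theta^+ .
$$
Here $\mathcal T_\theta$ is a finite composition of shears $(q+\nabla V(p),p)$ and $(q,p+\nabla V(q))$. As in [8, Thm. 3.1], the potentials are smooth networks from a class that is $C^1$-dense on compact sets.

Let $\Omega\subset\mathbb R^{2d}$ be open, with $1\le d<n$, and let $\sigma:\Omega\to\mathbb R^{2n}$ be a symplectic embedding with image $\mathcal M$. Following [8, Def. 2.4], a map $\sigma^+:U\to\Omega$ on a neighborhood of $\mathcal M$ is an *associated symplectic projection* if
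$$
\sigma^+\circ\sigma=\mathrm{id},\qquad
J_{2d}\,D\sigma^+(\sigma(z))=D\sigma(z)^\top J_{2n}. \tag{3.1}
$$
We shrink $U$ so that $\sigma^+$ is a submersion, and put $\Pi=\sigma\circ\sigma^+$. We call $\Pi$ *$k$-approximable at $x_0$* if, on some ball centered at $x_0$, it is a uniform limit of SpAEs $\Pi_\theta$ of latent dimension $2k$.

### 3.1. Approximable projections

Theorems 3.1 and 3.2 are also proved in Section 4.

**Theorem 3.1.** *Let $x_0\in\mathcal M$. Then $\Pi$ is $d$-approximable at $x_0$ if and only if $\sigma^+$ is a Poisson map near $x_0$.*

Condition (3.1) imposes the Poisson identity only on $\mathcal M$. Approximability forces it on a full neighborhood.

When the identity fails, one can try a larger latent space. The next theorem gives the required size. It also shows that, at regular points off $\mathcal M$, sharing weights between the encoder and decoder costs no extra dimension.

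**Theorem 3.2.** *Let $d<k<n$. If $\Pi$ is $k$-approximable at $x_0\in U$, then $r_{\sigma^+}(x_0)\le2k$. The converse holds at every regular point $x_0\notin\mathcal M$ of $\sigma^+$.*

### 3.2. Mean-square error

The uniform norm is essential in these statements. Cover a ball $B$, up to small measure, by finitely many disjoint small closed balls whose centers have distinct $q_1$-coordinates. Dilate the configuration of centers while keeping the radii fixed. The balls stay disjoint, so cutting off the linear Hamiltonians of these translations gives a Hamiltonian isotopy. Eventually their images under $\pi_1$ are disjoint. A bounded readout that is constant on each image then approximates any continuous $f$ in $L^2(B)$, with $k=1$.

Such approximations must degenerate. Suppose that $e_k(f,B)>0$ and that $\mathcal R\circ E$ is $L$-Lipschitz on $B$, with $L\ge1$. Its error is then at least $e_k(f,B)/2$ on the intersection of $B$ with a ball of radius comparable to $1/L$ centered in $B$. Hence
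$$
\|f-\mathcal R\circ E\|_{L^2(B)}\ge c\,L^{-n},\qquad c=c(f,B,k)>0 .
$$

## 4. Proofs

We collect the standard tools first. We then prove Theorem 2.1, from which all the lower bounds follow, and finally construct the approximations.

### 4.1. Preliminaries

We use four standard facts.

**(F1) Completion of coordinates** [10, Thm. 21.1.6]. Functions that have independent differentials and satisfy the bracket relations of a subset of the canonical coordinates can locally be completed to a canonical chart.

**(F2) Symplectic neighborhoods** [14, Ch. 3]. Let $\mathcal B\subset\mathbb R^{2k}$ be compact and convex. Let $e$ embed a neighborhood of $\mathcal B$ in $\mathbb R^{2n}$, with $\alpha=e^*\omega_{2n}$ nondegenerate. Then $e$ extends to an embedding of a neighborhood of $\mathcal B\times\{0\}$ in $\mathbb R^{2k}\times\mathbb R^{2n-2k}$ that pulls $\omega_{2n}$ back to $\alpha\oplus\omega_{2n-2k}$.

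**(F3) Extension after restriction** [14]. A symplectic embedding into $\mathbb R^{2n}$ of a neighborhood of a compact convex subset of $\mathbb R^{2n}$ agrees near that subset with a compactly supported symplectomorphism.

**(F4) Shear approximation** [19]; see also [1, 8]. Every symplectomorphism $\mathcal T$ of $\mathbb R^{2n}$ is a locally uniform limit of shear networks $\mathcal T_\theta$. Since all these maps are homeomorphisms, $\mathcal T_\theta^{-1}\to\mathcal T^{-1}$ locally uniformly as well.

For a symplectic manifold $X$, let $\operatorname{Ham}_c(X)$ be the group of time-one maps $\phi_H^1$ of compactly supported, time-dependent Hamiltonians. We use Hofer's distance in the form
$$
d_{\rm Hof}(\phi,\psi)=\inf\Big\{\int_0^1\|H_t\|_\infty\,dt:\ \phi_H^1=\phi^{-1}\psi\Big\}.
$$
It is bi-invariant and satisfies
$$
d_{\rm Hof}(\phi_H^1,\phi_G^1)\le\int_0^1\|H_t-G_t\|_\infty\,dt. \tag{4.1}
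$$

Let $Q$ be a closed connected manifold. Homology has coefficients in $\mathbb Z_2$. The action of a trajectory in $T^*Q$ is $\int(\lambda-H\,dt)$, where $\lambda=p\,dq$. Let $\operatorname{Spec}(H)$ be the set of actions of time-one trajectories that begin and end on the zero section $0_Q$.

For compactly supported $H$, the Lagrangian $\phi^1_H(0_Q)$ has a generating function $S(q,\xi)$ on $Q\times\mathbb R^l$ that is quadratic at infinity [17]. Thus
$$
\phi_H^1(0_Q)=\{(q,\partial_qS):\partial_\xi S=0\}.
$$
We fix the additive constant so that, where $\partial_\xi S=0$, the value of $S$ is the action of the trajectory ending at $(q,\partial_qS)$.

Write $S^{-\infty}=\{S<-C\}$ for large $C$. The Thom isomorphism identifies $H_*(Q)$, up to a shift in degree, with $H_*(Q\times\mathbb R^l,S^{-\infty})$. For $0\ne a\in H_*(Q)$, put
$$
\ell(a,H)=\inf\big\{s:\ a\text{ comes from }H_*(\{S<s\},S^{-\infty})\big\}.
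$$

**Theorem 4.1 (Spectral invariants** [21, 18]; see [15, §§2.4–2.5], up to sign conventions**).** *The number $\ell(a,H)$ does not depend on the choice of normalized $S$. It belongs to the nowhere dense set $\operatorname{Spec}(H)$, and*
$$
|\ell(a,H)-\ell(a,G)|\le d_{\rm Hof}(\phi_H^1,\phi_G^1).
$$

### 4.2. Proof of Theorem 2.1

The first lemma is a variant of Usher's rigid locus [20]. The passage from a closed group to a Lie algebra appears, for a different topology, in [1, Prop. 2.1].

**Lemma 4.1.** *Let $O$ be an open subset of a symplectic manifold $X$, and let $\mathcal G$ be the Hofer closure of $\operatorname{Ham}_c(O)$ in $\operatorname{Ham}_c(X)$. There is a closed set $Z\subset X\setminus O$ such that:*

1. *If $H\in C_c^\infty(X)$ vanishes on $Z$, then $\phi_H^1\in\mathcal G$.*
2. *If $F,G$ are smooth on an open set $W\subset X$ and vanish on $Z\cap W$, then $\{F,G\}$ vanishes on $Z\cap W$.*

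*Proof.* By bi-invariance, $\mathcal G$ is a group. Let
$$
\mathfrak g=\{H\in C_c^\infty(X):\phi_H^t\in\mathcal G\text{ for all }t\in\mathbb R\}.
$$
This set is closed under scalar multiplication. By (4.1), it is also closed under uniform limits within $C_c^\infty(X)$.

Let $F,G\in\mathfrak g$. The path $\phi_F^t\phi_G^t$ is generated by $F+G\circ\phi_F^{-t}=F+G+O(t)$. Its distance from $\phi^t_{F+G}$ is therefore $O(t^2)$, and bi-invariance gives
$$
d_{\rm Hof}\big((\phi_F^{t/j}\phi_G^{t/j})^j,\ \phi_{F+G}^t\big)=O(t^2/j).
$$
Letting $j\to\infty$ shows that $F+G\in\mathfrak g$. Conjugation gives $F\circ\phi_G^t\in\mathfrak g$, and $(F\circ\phi_G^t-F)/t$ converges uniformly to $\{F,G\}$. Hence $\mathfrak g$ is a Lie algebra.

Let $X\setminus Z$ be the union of all open sets $W$ with $C_c^\infty(W)\subset\mathfrak g$. It contains $O$, and a partition of unity gives $C_c^\infty(X\setminus Z)\subset\mathfrak g$. A function in $C_c^\infty(X)$ that vanishes on $Z$ is a uniform limit of functions in $C_c^\infty(X\setminus Z)$, so it belongs to $\mathfrak g$. This proves (1).

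For (2), suppose that $\{F,G\}(x)\ne0$. Shrink $W$ around $x$ so that the bracket has no zero in $W$. Given $u\in C_c^\infty(W)$, put $b=u/\{F,G\}$, and choose $\chi\in C_c^\infty(W)$ equal to $1$ near $\operatorname{supp}u$. Then
$$
u=\{bF,\chi G\}-F\{b,G\}.
$$
The functions $bF$, $\chi G$ and $F\{b,G\}$ have compact support and vanish on $Z$, so they lie in $\mathfrak g$. Therefore $u\in\mathfrak g$. As $u$ was arbitrary, $x\notin Z$. ∎

The second lemma is a form of Viterbo's reduction inequality [21].

**Lemma 4.2.** *Let $N\subset Q$ be a closed connected submanifold of codimension $j$, and let $a\in H_j(Q)$ have nonzero intersection number with $N$. If the support of $G$ is disjoint from the conormal bundle $\nu^*N$, then $\ell(a,G)\ge0$.*

*Proof.* Let $S$ be a normalized generating function for $G$. Its restriction $S_N$ to $N\times\mathbb R^l$ is quadratic at infinity. A critical point of $S_N$ corresponds to a trajectory from $0_Q$ that ends in $\nu^*N$. Such a trajectory is constant and has action zero. Thus $S_N$ has no negative critical value, and
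$$
H_*(\{S_N<s\},S_N^{-\infty})=0\qquad\text{for }s<0.
$$

Suppose that $a$ comes from $H_*(\{S<s\},S^{-\infty})$ for some $s<0$. Apply the Gysin map given by intersection with $N\times\mathbb R^l$. It commutes with inclusions of open sets and with the Thom isomorphisms. Hence the nonzero class $a\cdot N\in H_0(N)$ comes from the vanishing group above, a contradiction. ∎

*Proof of Theorem 2.1.* We will choose $K$ and $\varepsilon$ in Step 3, before any encoder appears.

**Step 1: pairs of states.** Let $Y=\mathbb R^{2n}\times\mathbb R^{2n}$, compactified to the sphere $S^{4n}$. The involution
$$
(y_1,y_2,v)\longmapsto(y_2,y_1,-v)
$$
of $Y\times S^{2k}$ extends to a smooth free involution of $S^{4n}\times S^{2k}$. Put
$$
Q=(S^{4n}\times S^{2k})/\mathbb Z_2,\qquad Q_0=(Y\times S^{2k})/\mathbb Z_2 .
$$
The open subset $Q_0$ is a vector bundle over $\mathbb{RP}^{2k}$. Let $N\subset Q$ be the closure of $\{\pi_ky_1=\pi_ky_2\}$. It is the quotient of $S^{4n-2k}\times S^{2k}$, a closed connected submanifold of codimension $2k$.

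The map $[v]\mapsto[\gamma(v),\gamma(-v),v]$ is a continuous section of $Q_0$. Let $\Gamma$ be its image and $a\in H_{2k}(Q)$ its homology class. All sections are homotopic, so we may compute $a\cdot N$ using $\gamma_0(v)=\iota_k(v_1,\dots,v_{2k})$. That section meets $N$ transversally at the single point over $[0:\dots:0:1]$. Hence $a\cdot N\ne0$.

On the double cover $T^*Y\times T^*S^{2k}$ of $T^*Q_0$, let $\eta_i$ be the momentum conjugate to $y_i$, and set
$$
x_i^\pm=y_i\mp\tfrac12J_{2n}\eta_i,\qquad i=1,2.
$$
These coordinates identify $T^*Y$ with a product of four copies of $\mathbb R^{2n}$. The bracket is the standard one on each $x_i^+$ and its negative on each $x_i^-$. The zero section of $T^*Y$ is $\{x_1^+=x_1^-,\ x_2^+=x_2^-\}$, and the deck transformation exchanges the indices $1$ and $2$.

On the lift of $\nu^*N$ we have $\pi_ky_1=\pi_ky_2$ and $\eta_1+\eta_2=0$. Consequently,
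$$
\pi_kx_1^+=\pi_kx_2^-,\qquad \pi_kx_2^+=\pi_kx_1^-
\qquad\text{on the lift of }\nu^*N. \tag{4.2}
$$

**Step 2: the role of the brackets.** Let $\mathcal U$ be the open subset of the double cover on which all four points $x_i^\pm$ lie in $U$. For a function $h$ on $U$, define functions on $\mathcal U$ by
$$
h^{(1)}=h(x_1^+)-h(x_2^-),\qquad h^{(2)}=h(x_2^+)-h(x_1^-).
$$
The deck transformation exchanges $h^{(1)}$ and $h^{(2)}$. Because the two factors in $h^{(1)}$ carry opposite brackets,
$$
\{g^{(1)},h^{(1)}\}=\{g,h\}^{(1)}. \tag{4.3}
$$

Let $O\subset T^*Q$ be the image of the invariant open set
$$
\{|f^{(1)}|+|f^{(2)}|>0\}\subset\mathcal U .
$$
Let $Z$ be given by Lemma 4.1, and let $\widetilde Z$ be its preimage in $\mathcal U$. The components of $f^{(1)}$ vanish on $\widetilde Z$. Lemma 4.1(2) is a local statement, so it also holds on the cover. By (4.3) and induction on the length of a bracket, $h^{(1)}$ vanishes on $\widetilde Z$ for every $h\in\mathfrak L(f)$.

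Regard $\Gamma$ as a subset of $0_Q$. At a point above $\Gamma$, we have $h^{(1)}=h(\gamma(v))-h(\gamma(-v))$. By hypothesis this is nonzero for some $h\in\mathfrak L(f)$. Therefore
$$
\Gamma\cap Z=\varnothing .
$$

**Step 3: choice of $K$ and $\varepsilon$.** Fix a Riemannian metric on $Q$. Choose a neighborhood $W$ of $\Gamma$ in $Q$ and $\rho>0$ such that $\{(q,p):q\in W,\ |p|\le2\rho\}$ misses $Z$. For small $\delta>0$, there is $b\in C_c^\infty(W)$ with $b=\delta$ on $\Gamma$ and $|db|<\rho$. Put
$$
H(q,p)=b(q)\,\chi(|p|),
$$
where $\chi=1$ on $[0,\rho]$ and $\chi=0$ on $[2\rho,\infty)$.

The trajectory of $H$ from $(q,0)$ is $(q,-t\,db(q))$, and its action is $-b(q)$. Thus $-b$ is a normalized generating function. Since $\Gamma$ represents $a$, we get $\ell(a,H)\le-\delta$.

The function $H$ vanishes on $Z$. By Lemma 4.1(1), there is a time-dependent Hamiltonian $G$, compactly supported in $O$, with $d_{\rm Hof}(\phi_G^1,\phi_H^1)<\delta$. Theorem 4.1 gives
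$$
\ell(a,G)<0. \tag{4.4}
$$
Let $\Sigma\subset\mathcal U$ be the lift of the spatial support of $G$. It is compact and nonempty. Let $K\subset U$ be the union of its images under the four maps $x_i^\pm$, and put
$$
\varepsilon=\min_\Sigma\ \max\{|f^{(1)}|,|f^{(2)}|\}>0 .
$$

**Step 4: an arbitrary encoder.** Let $E=\pi_k\circ\Phi$. There is a smooth path $\Phi_s$ of symplectomorphisms from the identity to $\Phi$. Indeed, the maps $x\mapsto(\Phi(sx)-\Phi(0))/s+s\Phi(0)$ join $D\Phi(0)$ to $\Phi$, and the linear symplectic group is connected.

Apply $\Phi_s$ to each of the four coordinates $x_i^\pm$, and the identity to $T^*S^{2k}$. This gives a symplectomorphism $\widetilde\Psi_s$ that preserves the zero section and commutes with the deck transformation. It descends to a symplectomorphism $\Psi_s$ of $T^*Q_0$. Extend $G^s=G\circ\Psi_s^{-1}$ by zero to $T^*Q$. These Hamiltonians have supports in a common compact set and depend continuously on $s$.

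We claim that $\operatorname{Spec}(G^s)=\operatorname{Spec}(G)$. The closed form $\widetilde\Psi_s^*\lambda-\lambda$ is pulled back from the contractible space $T^*Y$, so it has a primitive. The form restricts to zero on the connected zero section, so the primitive is constant there. Lifting trajectories to the cover now shows that $\Psi_s$ preserves the action of every trajectory with both ends on the zero section. Trajectories outside $T^*Q_0$ are constant and have action zero. This proves the claim.

By (4.1) and Theorem 4.1, the function $s\mapsto\ell(a,G^s)$ is continuous and takes values in a fixed nowhere dense set. It is therefore constant, and (4.4) gives $\ell(a,G^1)<0$.

By Lemma 4.2, the support of $G^1$ meets $\nu^*N$. In view of (4.2), some point of $\Sigma$ satisfies
$$
E(x_1^+)=E(x_2^-),\qquad E(x_2^+)=E(x_1^-).
$$
All four points lie in $K$. By the definition of $\varepsilon$, the values of $f$ on one of these two pairs differ by at least $\varepsilon$. ∎

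### 4.3. Proofs of Theorem 2.2 and Corollary 2.1

*Proof of Theorem 2.2.* (1) Choose $h_1,\dots,h_{2k+1}\in\mathfrak L(f)$ with independent differentials at $x_0$. The map $h=(h_1,\dots,h_{2k+1})$ has a local right inverse $s$ with $s(h(x_0))=x_0$. For small $\rho>0$, the map $\gamma(v)=s(h(x_0)+\rho v)$ takes values in the interior of $B$, and
$$
h(\gamma(v))-h(\gamma(-v))=2\rho v\ne0 .
$$
Apply Theorem 2.1 in the interior of $B$. Every readout has error at least $\varepsilon/2$ at one of the two resulting points.

(2) Put $r=r_f(x_0)$ and $c=c_f(x_0)$. If $r=0$, then $f$ is constant near $x_0$. Otherwise choose $h_1,\dots,h_r\in\mathfrak L(f)$ with independent differentials at $x_0$. By regularity, their differentials span $V_f$ nearby. On a small neighborhood where the fibers of $h=(h_1,\dots,h_r)$ are connected, every element of $\mathfrak L(f)$ is therefore a smooth function of $h$.

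In particular, the brackets $\{h_i,h_j\}$ define a Poisson structure on an open subset of $\mathbb R^r$, of constant rank $2a=r-c$. By Darboux's theorem for Poisson structures of constant rank [13, Ch. III], a change of coordinates in $\mathbb R^r$ turns $h$ into functions
$$
\tilde q_1,\dots,\tilde q_{a+c},\ \tilde p_1,\dots,\tilde p_a
$$
with canonical brackets. By (F1), they belong to a canonical chart $\Phi$, which we center at $x_0$. Since $r\le2k$, near $x_0$ we can write
$$
f=F\circ A\circ\Phi, \tag{4.5}
$$
where $A:\mathbb R^{2n}\to\mathbb R^{2k}$ is linear and $F$ is smooth near $0$. Choose a closed ball $\mathcal B$ about $0$ in the domain of $F$. Then choose a closed ball $B$ about $x_0$ on which (4.5) holds and such that $A\Phi(B)\subset\operatorname{int}\mathcal B$.

The polynomial $A'\mapsto\det(A'J_{2n}A'^\top)$ is nonzero, so there are matrices $A'$ arbitrarily close to $A$ at which it does not vanish. For such a matrix, write $A'J_{2n}A'^\top=CJ_{2k}C^\top$ with $C$ invertible. The rows of $C^{-1}A'$ can be completed to a symplectic matrix $M$, which gives
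$$
A'=C\,\pi_kM. \tag{4.6}
$$
As $A'\to A$, the maps $(F\circ C)\circ(\pi_k\circ M\Phi)$ converge uniformly to $f$ on $B$. Extend $M\Phi$ by (F3), and extend $F$ from $\mathcal B$ by a cutoff. This proves $e_k(f,B)=0$. Fact (F4) gives the statement about SpAE encoders. ∎

*Proof of Corollary 2.1.* Section 5.1 exhibits two functions with bracket rank $2n$ at a point. Fix $2n$ bracket expressions whose differentials are independent there. For a general $f$, the Jacobian determinant of these expressions in $f_1,f_2$ is a polynomial in a finite jet of $f$. This polynomial is nonzero and does not depend on the base point.

Its nonvanishing at a given point is therefore an open dense condition in the Fréchet space $C^\infty(U,\mathbb R^m)$. Impose this condition at a countable dense set of points, and apply Theorem 2.2(1). ∎

### 4.4. Proofs of Theorems 3.1 and 3.2

If $\Pi_\theta\to\Pi$ uniformly on a closed ball $B$, then $(\sigma^+\circ\sigma_\theta)\circ\sigma_\theta^+\to\sigma^+$ uniformly on $B$. Thus $e_k(\sigma^+,B)=0$, and Theorem 2.2(1) gives
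$$
r_{\sigma^+}\le2k\quad\text{in the interior of }B. \tag{4.7}
$$

*Proof of Theorem 3.1.* By (3.1), along $\mathcal M$ we have
$$
J_{2n}(D\sigma^+)^\top=D\sigma\,J_{2d},\qquad
D\sigma^+J_{2n}(D\sigma^+)^\top=J_{2d}. \tag{4.8}
$$
Suppose that $\Pi$ is $d$-approximable at $x_0$. By (4.7), each $d\{\sigma_i^+,\sigma_j^+\}$ lies in the span of the $2d$ independent covectors $d\sigma_l^+$. The brackets are therefore locally constant on the fibers of $\sigma^+$. Every point sufficiently near $x_0$ is joined to $\mathcal M$ by a short path in its fiber. Hence the second identity in (4.8) holds on a neighborhood of $x_0$.

Conversely, suppose that $\sigma^+$ is Poisson near $x_0$. By (F1), it extends to a canonical chart $\Phi=(\sigma^+,w)$ with $w(x_0)=0$. The Hamiltonian vector fields of the components of $\sigma^+$ annihilate $w$, and by (4.8) they span $T\mathcal M$. Thus $w=0$ on $\mathcal M$ near $x_0$, and
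$$
\Pi=\Phi^{-1}\circ\iota_d\pi_d\circ\Phi
$$
near $x_0$. Now apply (F3) and (F4). ∎

For Theorem 3.2 we must turn a readout into a symplectic decoder. We use the symplectic version of Nash's twisting construction; see [9, §3.4].

**Lemma 4.3.** *Let $k<n$, and let $\mathcal B\subset\mathbb R^{2k}$ be a compact convex neighborhood of $0$. Let $e$ embed a neighborhood of $\mathcal B$ in $\mathbb R^{2n}$. Suppose that $e^*\omega_{2n}$ is nondegenerate and induces the same orientation as $\omega_{2k}$. Then $e$ is a uniform limit on $\mathcal B$ of embeddings $e'$, defined near $\mathcal B$, with $e'^*\omega_{2n}=\omega_{2k}$.*

*Proof.* Evaluating the coefficients of $e^*\omega_{2n}$ at $tu$, for $0\le t\le1$, joins this form to a constant form through symplectic forms. The constant symplectic forms of a given orientation form a connected set. We thus obtain a path from $e^*\omega_{2n}$ to $\omega_{2k}$, with primitives $\sum_ja_j^t\,du_j$ depending continuously on $t$ in $C^1$.

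Subdivide the path finely, and change one coefficient $a_j^t$ at a time. This gives a finite chain of symplectic forms whose consecutive differences have the form $da\wedge du_j$. It suffices to realize one such step by an arbitrarily small uniform change of the embedding.

Suppose that the current embedding induces $\alpha$. By (F2), it extends to an embedding $\hat e(u,\zeta)$, for $\zeta\in\mathbb C$ with $|\zeta|\le\rho$, which induces $\alpha\oplus\omega_2$. For large $L$, the function
$$
\zeta(u)=\sqrt{\rho^2/2+2a(u)/L}\ \exp(iLu_j)
$$
is smooth and satisfies $|\zeta|<\rho$ and $\zeta^*\omega_2=da\wedge du_j$. Hence $u\mapsto\hat e(u,\zeta(u))$ is an embedding that induces $\alpha+da\wedge du_j$. Taking $\rho$ small makes it as close to the current embedding as we wish. ∎

*Proof of Theorem 3.2.* Necessity is (4.7). For the converse, write $\sigma^+=F\circ A\circ\Phi$ as in (4.5). Since $\sigma^+$ is a submersion, so is $F$ at $0$. Complete it to a local diffeomorphism $(F,F')$ into $\mathbb R^{2d}\times\mathbb R^{2k-2d}$, with $F'(0)=0$.

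As $x_0\notin\mathcal M$, there is a closed ball $B'$ about $\Pi(x_0)$ that does not contain $x_0$. By (F2), there is a symplectic embedding $\psi$ of a small ball about $(\sigma^+(x_0),0)$ into $\operatorname{int}B'$, with $\psi(z,0)=\sigma(z)$. Choose a closed ball $\mathcal B$ about $0$ so small that
$$
e_\tau=\psi\circ(F,\tau F',0)
$$
is an embedding near $\mathcal B$ for $0<\tau\le1$. Choose a closed ball $B$ about $x_0$, disjoint from $B'$, on which (4.5) holds and such that $A\Phi(B)\subset\operatorname{int}\mathcal B$.

Fix $\varepsilon>0$. Take $A'=C\pi_kM$ as in (4.6), close to $A$, and take $\tau$ small. Then $A'\Phi(B)\subset\mathcal B$, and $e_\tau\circ A'\Phi$ is within $\varepsilon$ of $\Pi$ on $B$.

The embedding $e_\tau\circ C$ induces a symplectic form on $C^{-1}\mathcal B$. Since $k>d$, we can give it the standard orientation by changing the sign of one component of $F'$ if necessary. For small $\tau$ this does not affect the estimate above. Lemma 4.3 then provides a symplectic embedding $\tilde\sigma:C^{-1}\mathcal B\to B'$ such that
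$$
|\tilde\sigma\circ\pi_kM\Phi-\Pi|<2\varepsilon\quad\text{on }B. \tag{4.9}
$$

It remains to realize this encoder and decoder by a single transformation. By (F2) and (F3), there are compactly supported symplectomorphisms $T_1,T_2$ with $T_1=M\Phi$ on $B$ and $T_2\circ\iota_k=\tilde\sigma$ on $C^{-1}\mathcal B$. Choose $b\in\ker\pi_k$ so large that $B'+b$ misses $B\cup\operatorname{supp}T_1$, and $T_1(B)-b$ misses $\operatorname{supp}T_2$.

Translate $B'+b$ back to $B'$ along a path that avoids $B$. Cutting off the linear Hamiltonians gives a symplectomorphism $T_3$ that fixes $B$ pointwise and equals $x\mapsto x-b$ on $B'+b$. Define
$$
\mathcal T(x)=T_3\big(T_1^{-1}(T_2(x)+b)\big).
$$
Then $\mathcal T^{-1}=M\Phi-b$ on $B$, and $\mathcal T\circ\iota_k=\tilde\sigma$ on $C^{-1}\mathcal B$. Consequently,
$$
\mathcal T\circ\iota_k\pi_k\circ\mathcal T^{-1}=\tilde\sigma\circ\pi_kM\Phi\quad\text{on }B.
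$$
The ball $B$ does not depend on $\varepsilon$, so (4.9) and (F4) finish the proof. ∎

## 5. Examples

We compute the bracket rank in three cases. The computations do not use the preceding theorems.

### 5.1. Kinetic and potential energy of a crystal lattice

The lattice of [8, §5.1] has kinetic and potential energies
$$
T=\tfrac12|p|^2,\qquad V=U_0\sum_{j=1}^n(1-\cos2\pi q_j)+V_{\rm LJ}(q),
$$
where $U_0\ne0$ and the Lennard-Jones term $V_{\rm LJ}$ is rational. Work away from its poles, and let $f=(T,V)$. We claim that $r_f=2n$ wherever the numbers $|p_j|$ are distinct and nonzero.

Bracketing $V$ repeatedly with $T$ produces the derivatives of $t\mapsto V(q+tp)$ at $t=0$. Suppose that a vector $(u,v)$ is annihilated by the differentials of all these functions. By analyticity, for small $t$,
$$
0=\nabla V(q+tp)\cdot(u+tv)
=2\pi U_0\sum_j(u_j+tv_j)\sin2\pi(q_j+tp_j)+R(t),
$$
where $R$ is rational. The functions $1$ and $e^{\pm2\pi ip_jt}$ are linearly independent over the rational functions. Hence $u=v=0$, which proves the claim.

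By Theorem 2.2, either energy alone can be retained with one degree of freedom near any of its noncritical points. Retaining both to arbitrary accuracy, on any ball, requires all $n$. For the $500$-particle lattice of [8], even $998$ latent variables leave a positive error that no depth or width can remove.

### 5.2. A quadratic projection onto a linear subspace

Take $\sigma=\iota_d$. Choose distinct positive numbers $\kappa_j$ for $d<j\le n$, and put
$$
T_l=\tfrac12\sum_{j>d}\kappa_j^lp_j^2,\qquad
W_l=\sum_{j>d}\kappa_j^lq_jp_j,\qquad
V=\tfrac12\sum_{j>d}\kappa_jq_j^2 .
$$
The map
$$
\sigma^+(q,p)=(q_1+T_0,\,q_2,\dots,q_d,\ p_1+V,\,p_2,\dots,p_d)
$$
satisfies (3.1), since it agrees with $\pi_d$ to first order along $\mathcal M$.

Iterated brackets of $q_1+T_0$ and $p_1+V$ agree, up to constants, with those of $T_0$ and $V$. We have
$$
\{V,T_l\}=W_{l+1},\qquad \{W_l,T_0\}=2T_l .
$$
Thus, up to constants, $\mathfrak L(\sigma^+)$ contains $T_l$ and $W_l$ for all $l\ge1$. By the Vandermonde determinant, it then contains $p_j^2$ and $q_jp_j$ for every $j>d$. Therefore $r_{\sigma^+}=2n$ wherever $p_{d+1}\cdots p_n\ne0$.

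By (4.7), $\Pi$ is not $k$-approximable at any point for any $k<n$. Conjugating by the chart in (F2) gives a projection with the same property near any point of any symplectic embedding.

### 5.3. Nearest-point projection onto a complex curve

Let $n\ge2$, identify $\mathbb R^{2n}$ with $\mathbb C^n$, and let $\mathcal M$ be the image of
$$
g(\zeta)=(\zeta,\zeta^2,\dots,\zeta^n).
$$
Let $\Pi(x)=g(\zeta(x))$ be the nearest-point projection on a tubular neighborhood. The Euclidean and symplectic normal spaces of a complex curve coincide. Hence $\Pi$, written in Darboux coordinates on $\mathcal M$, is an associated symplectic projection.

The Hamiltonian vector fields of $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ span the symplectic complement of the fibers. So do the fields
$$
X_c(x)=c\,g'(\zeta(x)),\qquad c\in\mathbb C .
$$
The $C^\infty$-module generated by the Hamiltonian fields of $\mathfrak L(\zeta)$ is closed under Lie brackets. Therefore $r_\zeta$ is at least the dimension spanned by the fields $X_c$ and their iterated Lie brackets.

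Differentiate $\langle x-g(\zeta),g'(\zeta)\rangle=0$, where the Hermitian product is linear in its first argument. Near $\mathcal M$ this gives
$$
X_c\zeta=\frac{c+\beta\bar c}{1-|\beta|^2},\qquad
\beta=\frac{\langle x-g,g''\rangle}{|g'|^2},\qquad
[X_1,X_i]=\frac{2i\beta}{1-|\beta|^2}\,g'' .
$$
For a field $Y=\sum_{l=1}^j a_l\,g^{(l)}(\zeta)$ with $j\ge2$ and complex coefficient functions $a_l$,
$$
[X_c,Y]\equiv a_j\,(X_c\zeta)\,g^{(j+1)}
\pmod{\operatorname{span}_{\mathbb C}(g',\dots,g^{(j)})}.
$$
The vectors $g',\dots,g^{(n)}$ form a complex basis, and $c\mapsto X_c\zeta$ maps onto $\mathbb C$. Wherever $0<|\beta|<1$, induction therefore yields two real directions from $g'$, one from $g''$, and two from each higher derivative. Thus $r_\zeta\ge2n-1$ at these points.

These points are dense near $\mathcal M$, because $\beta$ is a nonzero linear function on each normal space. Since $\zeta$ is a component of $\Pi$, Theorem 2.2(1) shows that $\Pi$ is not $k$-approximable at any point near $\mathcal M$, for any $k<n$.

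## 6. Conclusion

The latent dimension that a symplectic encoder needs is governed by the Poisson brackets of the quantities it must retain. This remains true under uniform approximation with arbitrary readouts, although the obstruction to exact recovery weakens from $r_f+c_f$ to $r_f$. The universality of SpAE decoders therefore does not extend to the associated projections. At the same latent dimension, exactly the Poisson projections can be learned near the reduced manifold.

These results concern open sets of states, such as a neighborhood of a solution manifold filled by noisy data. They place no restriction on fitting finitely many trajectories. The converse statements are local, and those of Theorems 2.2 and 3.2 are proved only at regular points. Our argument also gives no numerical value for the positive error in Theorem 2.1. Estimating it in terms of the order and size of the brackets involved would show when the obstruction matters at practical tolerances.

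## References

[1] P. Berger and D. Turaev, *Generators of groups of Hamiltonian maps*, arXiv:2210.14710 (2022).

[2] B. Brantner and M. Kraus, *Symplectic autoencoders for model reduction of Hamiltonian systems*, arXiv:2312.10004 (2023).

[3] F. Cardin and C. Viterbo, *Commuting Hamiltonians and Hamilton–Jacobi multi-time equations*, Duke Math. J., 144 (2008), pp. 235–284.

[4] R. Cardona and F. Gironella, *$C^0$-Poisson geometry, coisotropic submanifolds, and clean intersection points*, arXiv:2602.20388 (2026).

[5] Y. Chen, W. Guo, Q. Tang, and X. Zhong, *Reduced-order modeling of Hamiltonian dynamics based on symplectic neural networks*, arXiv:2508.11911 (2025).

[6] A. Dickstein, *Quantitative thick-fiber property*, arXiv:2611.31071 (2026).

[7] M. Entov and L. Polterovich, *$C^0$-rigidity of Poisson brackets*, arXiv:0712.2913 (2007).

[8] L. Feng, Y. Tang, Y. Xie, R. Zhang, and A. Zhu, *Learning symplectic model reduction based on an approximation theorem of symplectic embeddings*, arXiv:2606.04623 (2026).

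[9] M. Gromov, *Partial Differential Relations*, Springer, 1986.

[10] L. Hörmander, *The Analysis of Linear Partial Differential Operators III*, Springer, 1985.

[11] V. Humilière, *Hamiltonian pseudo-representations*, Comment. Math. Helv., 84 (2009), pp. 571–585.

[12] V. Humilière, R. Leclercq, and S. Seyfaddini, *Coisotropic rigidity and $C^0$-symplectic geometry*, Duke Math. J., 164 (2015), pp. 767–799.

[13] P. Libermann and C.-M. Marle, *Symplectic Geometry and Analytical Mechanics*, D. Reidel, 1987.

[14] D. McDuff and D. Salamon, *Introduction to Symplectic Topology*, 3rd ed., Oxford University Press, 2017.

[15] A. Monzner, N. Vichery, and F. Zapolsky, *Partial quasi-morphisms and quasi-states on cotangent bundles, and symplectic homogenization*, J. Mod. Dyn., 6 (2012), pp. 205–249; arXiv:1111.0287.

[16] L. Peng and K. Mohseni, *Symplectic model reduction of Hamiltonian systems*, SIAM J. Sci. Comput., 38 (2016), pp. A1–A27.

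[17] J.-C. Sikorav, *Problèmes d'intersections et de points fixes en géométrie hamiltonienne*, Comment. Math. Helv., 62 (1987), pp. 62–73.

[18] D. Théret, *A complete proof of Viterbo's uniqueness theorem on generating functions*, Topology Appl., 96 (1999), pp. 249–266.

[19] D. Turaev, *Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps*, Nonlinearity, 16 (2003), pp. 123–135.

[20] M. Usher, *Submanifolds and the Hofer norm*, J. Eur. Math. Soc., 16 (2014), pp. 1571–1616; arXiv:1201.2926.

[21] C. Viterbo, *Symplectic topology as the geometry of generating functions*, Math. Ann., 292 (1992), pp. 685–710.
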